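# Rank-SWIGs: Difference-in-Differences without Additive Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Δ-SWIGs of Knaus and Pfleiderer (2026) derive conditional parallel trends from a causal graph and one functional form assumption: the unobserved confounder enters untreated outcomes additively. We ask what the graph delivers when each unit instead has its own unknown increasing response to a time-varying index. The only nodes that then cancel the confounder are within-unit ranks. We show that with $g$ pre-treatment periods they determine the counterfactual distribution of the treated up to an error of order $1/g$, and that this order is exact. The post-treatment index must overlap with its own past. No overlap in the confounder, bound on its dimension, smoothness, or stationarity is needed. With $N$ units per group, the minimax error for the treatment effect is of order $N^{-1/2}+(g\log N)^{-1/2}+g^{-1}$. If adoption responds to past outcomes, the identification error for dynamic effects is instead of exact order $g^{-1/2}$.

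## 1 Introduction

Difference-in-Differences (DiD) removes an unobserved confounder by subtracting one outcome from another. Knaus and Pfleiderer (2026), henceforth KP, make this step graphical. They add a difference node to a Single World Intervention Graph (SWIG; Richardson and Robins, 2013), delete the edge from the confounder to that node, and obtain conditional parallel trends by $d$-separation. Deleting the edge requires additive separability, which the graph cannot justify. KP point out that ratio nodes could handle multiplicative confounders, but this exchanges one functional form for another.

This paper asks whether some node works when the functional form is unknown, and how much such a node identifies. We keep KP's graphs and replace their untreated outcome $\alpha(U)+V_s$ by $f(U,V_s)$, where $f$ is any function that is strictly increasing in the index $V_s$. Outcomes may then be additive in levels for some units, in logs for others, and on unknown scales for the rest. The distribution of $V_s$ may change from period to period. Comparing two outcomes of the same unit still cancels $U$, and we call the resulting graph a *rank-SWIG*.

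An example shows what is at stake. Let the index be uniform on $(0,1)$ before treatment and have density $2v$ afterwards. Comparison units have outcome $V_s$. Treated units have untreated outcome $(J+V_s)/10$, where $J$ is a permanent trait that is uniform on $\{0,\dots,9\}$. The groups have the same outcome distribution in each pre-treatment period, so pre-trends are parallel on every scale. Yet the comparison mean rises by $1/6$, while the treated mean would have risen by $1/60$. DiD and changes-in-changes both miss the effect by $0.15$, however long the panel is. Moreover, no comparison unit resembles any treated unit.

Ranks resolve such cases. A comparison unit shows where its post-treatment outcome falls within its own history. A treated unit's history shows which outcome that position would mean for it. Both pieces of information have noise of order $g^{-1/2}$, and combining them directly gives an error bound of that order. Our main result is that the data determine the counterfactual up to order $1/g$, although all $g$ pre-treatment distributions are unknown. We also find the minimax estimation rate and the cost of outcome-treatment feedback.

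Section 2 sets up the model and Section 3 introduces rank nodes. Sections 4 and 5 treat identification and estimation. Section 6 discusses practice and Section 7 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The first related strand concerns functional form in DiD (Roth and Sant'Anna, 2023). The closest model is the reverse changes-in-changes model of Athey and Imbens (2006), in which each *group* has its own monotone response and the index distribution changes over time. Here each *unit* has its own response. The idea that within-unit comparisons remove a nonseparable fixed effect is due to Manski (1987) and Abrevaya (2000), who use it to learn index coefficients. We use it to learn counterfactual distributions.

The second strand studies nonseparable panels. Chernozhukov et al. (2013) assume time homogeneity, up to location and scale time effects. Ishimaru (2026) obtains point identification from repeated measurements under completeness-type conditions. Athey and Imbens (2025) let both panel dimensions grow and compare similar units. We impose a monotone index structure and obtain bounds for every finite $g$, without completeness or similar units.

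The third strand concerns mixtures of binary trials. If all pre-treatment index distributions coincide, our problem reduces to binomial mixtures. There the rates $1/g$ and $(g\log N)^{-1/2}$ are known from Tian, Kong and Valiant (2017) and Vinayak et al. (2019), and our lower bounds in Theorems 1 and 2 adapt their moment matching. Their upper bounds use that the trials are identically distributed, which fails under time effects. Unknown, differing trials appear in nonparametric item response theory, where Douglas (2001) proves asymptotic identifiability under smoothness conditions.

Our contribution is to show that arbitrary unknown differences between pre-treatment periods cost nothing in either rate. The proof combines a deconvolution kernel in the style of Stefanski and Carroll (1990), estimation on a net (Le Cam, 1973), and one-sided approximation as in the Chebyshev–Markov–Stieltjes inequalities.

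## 2 Preliminaries

### 2.1 Notation and Setting

We use KP's structural causal models for staggered adoption. They contain covariates $X_s$, binary treatments $D_s$, outcomes $Y_s$, and an unobserved confounder $U$ that may affect all of them. Exogenous variables are mutually independent, no edge points backwards in time, and $Y_s$ is realized at the end of period $s$. Treatment is irreversible, $D_0=0$, and $G$ is the first treated period. The argument $\bar 0$ marks variables in the world without treatment.

Fix $t\ge g\ge1$. Cohort $G=g$ has the $g$ pre-treatment periods $0,\dots,g-1$. Units with $G>t$ form the comparison group. Both groups have positive probability. The targets are
$$\theta(y):=P(Y_t(\bar0)\le y\mid G=g),\qquad ATT(g,t):=E[Y_t-Y_t(\bar 0)\mid G=g].$$
If potential outcomes lie in $[0,1]$, then
$$ATT(g,t)=E[Y_t\mid G=g]-\int_0^1(1-\theta(y))\,dy.\tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences.

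### 2.2 Single World Monotonicity

Let $\mathbf P_s$ be the covariate parents of $Y_s$, let $X^c$ be the covariates that are parents of every outcome, and let $U_{Y_s}$ be the exogenous variable of $Y_s$.

**Assumption $R^f$** (single world monotonicity)**:** *Whenever $D_s=0$,*
$$Y_s=f(U,X^c,V_s),\qquad V_s:=v_s(\mathbf P_s,U_{Y_s}),$$
*where the indices $V_s$ take values in a real interval on which $f$ is strictly increasing in its last argument. Treated outcomes are unrestricted functions of their parents and $U_{Y_s}$.*

KP's additive separability is the case $f=\alpha(U,X^c)+V_s$. The assumption also covers $\alpha(U)+\sigma(U)V_s$ with $\sigma>0$, and additivity after any unit-specific increasing transformation.

**Assumption $R^Y$** (no outcome dynamics)**:** *Outcomes have no descendants.*

**Assumption $R^Z$** (controls)**:** *The covariate set $\mathbf Z$ contains $\mathbf P_0,\dots,\mathbf P_{g-1},\mathbf P_t$ and no descendant of any $D_s$ with $s\ge g$. Its law in cohort $g$ is absolutely continuous with respect to its law in the comparison group.*

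These are KP's graphical conditions. In particular, $\mathbf Z=(X_0,\dots,X_t)$ meets the graphical part of $R^Z$ when treatment does not affect covariates. For $t=g$ it suffices that $D_g$ does not affect $X_g$.

Let $K_s$ be the law of $v_s(\mathbf P_s,U_{Y_s})$ with $\mathbf Z$ held at a given value. Let $\bar K(v):=g^{-1}\sum_{s<g}K_s((-\infty,v])$ be the pooled pre-treatment distribution function.

**Assumption $O_M$** (overlap in time)**:** *For almost every value of $\mathbf Z$ in cohort $g$, if $V\sim K_t$, then $\bar K(V)$ has a density bounded by $M$.*

This holds if the $K_s$ are continuous and $K_t\le Mg^{-1}\sum_{s<g}K_s$ as measures. It places no restriction on how $U$ differs between the groups.

## 3 The Rank-SWIG

### 3.1 Rank Nodes

A *rank node* is $\mathbf 1[Y_r(\bar0)\le Y_s(\bar0)]$. We add it to the SWIG without outgoing edges and give it the parents of its two level nodes, except $U$. Adding a deterministic sink preserves the Markov property (KP, Lemma B.2), so $d$-separation remains valid once the missing edge is justified.

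**Proposition 1** (rank nodes)**.**

*(a) Under $R^f$, the rank node equals $\mathbf 1[V_r(\bar0)\le V_s(\bar0)]$. Conversely, any function of the untreated outcomes that does not vary with $U$ at fixed indices, for every $f$ allowed by $R^f$, is a function of the rank nodes.*

*(b) Assume $R^f$, $R^Y$ and $R^Z$. Given $(\mathbf Z,U,G)$ with $G\ge g$, the indices $V_s(\bar0)$, $s\in\{0,\dots,g-1,t\}$, are independent with laws $K_s$. Hence the rank nodes of these periods are jointly independent of $G$ given $\mathbf Z$ and $G\ge g$.*

Part (b) is the counterpart of conditional parallel trends. A difference can be added to a baseline outcome, but a rank cannot, so identification needs a further argument.

### 3.2 From Ranks to Counterfactuals

Fix $y$. Draw a unit from cohort $g$. Then independently draw a comparison unit with the same $\mathbf Z$, marked by primes. Record the two observable patterns
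$$B_s:=\mathbf 1[Y_s\le y],\qquad B'_s:=\mathbf 1[Y'_s\le Y'_t],\qquad s<g.$$
The set $I:=\{v:f(U,X^c,v)\le y\}$ is a lower interval of index values. By Proposition 1, given $(\mathbf Z,U,V'_t)$ these $2g$ indicators are independent, with means
$$p_s=K_s(I),\qquad p'_s=K_s((-\infty,V_t']).$$
Call a subset of $[0,1]^g$ a *chain* if any two of its points are ordered coordinatewise. Both $p$ and $p'$ lie on the chain traced by $(K_s(I))_{s<g}$ as $I$ ranges over lower intervals. This chain depends only on the model and on $\mathbf Z$.

Put $\delta:=p-p'$ and $m:=\sum_{s<g}\delta_s$. Thus $|m|$ is the expected number of pre-treatment indices between $V'_t$ and the treated unit's threshold. We have $\delta\ge0$ if $V'_t\in I$, and $\delta\le0$ otherwise. Proposition 1 also gives $\theta(y)=P(V'_t\in I)$. Therefore
$$P(m>0)\le\theta(y)\le P(m\ge0),\qquad \|\delta\|^2\le|m|.\tag{2}$$
Under $O_M$, the variable $m$ has a density of at most $M/g$, conditionally on the treated unit.

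The simplest approach replaces $m$ by the count $S:=\sum_{s<g}(B_s-B'_s)$. This is *rank imputation*: if $j$ of the comparison unit's pre-treatment outcomes are at most $Y'_t$, the treated unit is assigned its own $j$-th smallest pre-treatment outcome, or the lowest possible value if $j=0$.

**Proposition 2** (rank imputation)**.** *Under $R^f$, $R^Y$, $R^Z$ and $O_M$, for every $y$,*
$$|P(S\ge0)-\theta(y)|\le M\sqrt{\pi/(4g)}.$$

## 4 Identification

### 4.1 Without Outcome Dynamics

Two models are *observationally equivalent* if they give the same joint law to all observed variables.

**Theorem 1** (exact order of the identified set)**.**

*(a) Let $\mathcal M$ and $\tilde{\mathcal M}$ be observationally equivalent models that satisfy $R^f$, $R^Y$ and $R^Z$ with the same $\mathbf Z$. For every $y$,*
$$|\tilde\theta(y)-\theta(y)|\le C\,E_{\mathcal M}\big[(1+|m|)^{-2}\big].$$
*If $\mathcal M$ satisfies $O_M$, then $\sup_y|\tilde\theta(y)-\theta(y)|\le CM/g$. If in addition potential outcomes lie in $[0,1]$ in both models, their values of $ATT(g,t)$ differ by at most $CM/g$.*

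*(b) For all $t\ge g\ge1$ and $M\ge2$, there are two observationally equivalent models without covariates, satisfying $R^f$, $R^Y$ and $O_M$ with potential outcomes in $[0,1]$, whose values of $ATT(g,t)$ differ by at least $c\min\{1,M/g\}$. In both models, $P(G=g\mid U)\in[1/3,3/5]$, and the two groups have the same joint law of pre-treatment outcomes.*

**Remark 1** (the role of overlap in time)**.** Part (a) imposes $O_M$ only on the true model. If the truth has overlap in time, the data rule out every distant value of the effect, including values produced by models without such overlap.

The count $S$ can have standard deviation of order $\sqrt g$, so the proof must learn about $m$ far below the noise level. For $b>0$ and a real vector $a$, define
$$k_b(r;a):=\frac b{2\pi}\int_{-1}^1(1-z^2)^5e^{-ibzr}\prod_s(1+ibza_s)\,dz.\tag{3}$$
This is affine in each $a_s$. Hence $k_b(r;B-B')$ is unbiased for $k_b(r;\delta)$, whatever the laws $K_s$ are. As a function of $r$, the latter is a signed kernel of width $1/b$ around $m$, provided that $b\|\delta\|$ is bounded.

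We use a random half of the periods to estimate $\|\delta\|$ and choose $b$, and we apply the kernel to the other half. This works because a point on a chain can be located from one binary pattern with Euclidean error of order one, in any dimension. The true chain is unknown, but comparing two models involves only two chains. The resulting kernel has width of order $1+\sqrt{|m|}$, so it recovers the sign of $m$ unless $m$ is of order one. That event has probability of order $M/g$.

### 4.2 With Outcome-Treatment Feedback

KP show that an edge from an outcome to a later treatment prevents $d$-separation of treatment and the difference node. Rank imputation still works as $g$ grows, because selection can move a count of $g$ independent indicators only slightly. Arkhangelsky and Hirshberg (2023) use a related idea for synthetic control. The faster rate of Theorem 1, however, is lost.

**Proposition 3** (outcome-treatment feedback)**.** *Consider models without covariates that satisfy $R^f$ and $O_M$. Let each $D_s$ depend arbitrarily on $U$ and on earlier outcomes, and put $\rho:=P(G=g)P(G>t)$.*

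*(a) For every $y$, $\;|P(S\ge0)-\theta(y)|\le M\big(1+\sqrt{\log(1/\rho)}\big)/\sqrt g$.*

*(b) For all $t>g\ge1$, there are two observationally equivalent such models, with $M=1$, $\rho=1/8$ and potential outcomes in $[0,1]$, whose values of $ATT(g,t)$ differ by at least $1/(32\sqrt g)$.*

## 5 Estimation

This section omits covariates. Let $\mathfrak M_{g,M}$ be the class of models that satisfy $R^f$, $R^Y$ and $O_M$ and have potential outcomes in $[0,1]$. We observe independent random samples of $N$ units from cohort $g$ and $N$ comparison units.

Pair the units and let $(B_j,B_j')$ be the patterns of pair $j$ at threshold $y$. By Fourier inversion, the mass that the kernel (3) puts on positive values is
$$H_b(a):=\int_0^\infty k_b(r;a)\,dr=\frac12+\frac1\pi\int_0^1(1-z^2)^5\operatorname{Im}\prod_s(1+ibza_s)\,\frac{dz}z.$$
Define
$$\hat\theta(y):=\frac1N\sum_{j=1}^NH_b(B_j-B_j'),\qquad b:=\sqrt{\frac{\log g}{2g}}.\tag{4}$$
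To estimate the effect, insert $\hat\theta$ and the treated sample mean into (1).

**Theorem 2** (minimax rate)**.** *Fix $M\ge2$. For all $t\ge g\ge2$ and $N\ge2$, up to factors that depend only on $M$,*
$$\inf_{\widehat{ATT}}\ \sup_{\mathfrak M_{g,M}}E\big|\widehat{ATT}-ATT(g,t)\big|\ \asymp\ \frac1{\sqrt N}+\frac1{\sqrt{g\log N}}+\frac1g.$$
*The estimator based on (4) has expected absolute error at most $C\big(\sqrt{M/N}+M/\sqrt{g\log g}\big)$. It therefore attains this rate whenever $N$ is bounded by a fixed power of $g$.*

For larger $N$, the proof uses a minimum distance estimator in the style of Yatracos (1985). We make no claim that it is computationally feasible. Neither estimator needs to know $M$.

## 6 Practical Considerations

**Choose controls from the graph:** The reasoning about good and bad controls is the same as for Δ-SWIGs. The adjustment set must now cover the covariate parents of every pre-treatment outcome that is used.

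**Test pre-trends in ranks:** By Proposition 1, the within-unit ordering of pre-treatment outcomes has the same conditional law in both groups. With discrete controls, permuting group labels within strata gives an exact test that requires no choice of outcome scale. Theorem 1(b) shows that even identical pre-treatment distributions can leave ambiguity of order $1/g$.

**Check the comparison group's post-treatment ranks:** If they pile up at the top or the bottom, the index has probably left its earlier range, as under a strong trend. Then $M$ is large or infinite and the bounds say little.

**Collect more periods:** Once $N$ exceeds $g\log g$, additional units reduce the worst-case error only logarithmically. The constant in Theorem 1 is not optimized, so Proposition 2 is the bound to use numerically.

## 7 Concluding Remarks

Under overlap in time, replacing additive separability by an arbitrary unit-specific monotone response costs an identification error of exact order $1/g$. The causal graph still matters, since outcome-treatment feedback raises the order for dynamic effects to $g^{-1/2}$.

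The results rely on a scalar index, on a strictly increasing response that is stable over time, and on the independent exogenous shocks of KP's model. They do not cover binary outcomes. Confidence intervals, estimation with continuous controls, and the exact order for the short-term effect under feedback remain open.

## Appendix A: Auxiliary Lemmata

We use two standard inequalities.

- *Hoeffding:* a sum of independent variables with ranges of lengths $l_s$ exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/\sum l_s^2)$.
- *Khintchine:* for independent fair signs $e_s$ and $j\ge2$, $E|\sum a_se_s|^j\le(\sqrt j\,\|a\|)^j$.

**Lemma A.1** (kernel)**.** *The function $k_b(\cdot\,;a)$ is real and integrates to one. With $\Sigma:=\sum_sa_s$,*
$$|k_b(r;a)|\le Cb\,e^{b^2\|a\|^2/2}(1+b|r-\Sigma|)^{-6}.$$

*Proof.* Replacing $z$ by $-z$ conjugates the integrand in (3), so $k_b$ is real. For complex $w$, we have $|1+w|^2=1+2\operatorname{Re}w+|w|^2\le|e^w|^2e^{|w|^2}$. Hence, for complex $|z|\le1$,
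$$\Big|e^{-ibzr}\prod_s(1+ibza_s)\Big|\le\big|e^{ibz(\Sigma-r)}\big|\,e^{b^2\|a\|^2/2}.$$
The integrand is entire. Move the path of integration to the upper unit semicircle if $\Sigma\ge r$, and to the lower one otherwise. At $z=e^{\pm i\phi}$ we have $|1-z^2|=2\sin\phi$, so
$$|k_b(r;a)|\le\frac b{2\pi}e^{b^2\|a\|^2/2}\int_0^\pi(2\sin\phi)^5e^{-b|r-\Sigma|\sin\phi}\,d\phi.$$
The bound follows from symmetry and $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$. Thus $k_b$ is integrable. By Fourier inversion, its integral is the value of the integrand in (3) at $z=0$, which is one. ∎

**Lemma A.2** (locating a point on a chain)**.** *Let $\Gamma\subseteq[0,1]^d$ be a union of two nonempty chains. There is a map $\hat p:\{0,1\}^d\to\Gamma$ with the following property. If $p\in[0,1]^d$ is within distance one of a point of $\Gamma$, and $B$ has independent Bernoulli coordinates with mean $p$, then for all $x\ge0$,*
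$$P(\|\hat p(B)-p\|\ge x)\le Ce^{-x^2/16}.$$

*Proof.* Let $\mathcal N$ be a maximal subset of $\Gamma$ with pairwise distances of at least one. It is finite. Let $\hat p(B)$ be a point of $\mathcal N$ nearest to $B$.

Suppose that $z_1\le\dots\le z_n$ are distinct points of $\mathcal N$ on one chain. Their increments have nonnegative inner products, so
$$\|z_n-z_1\|^2\ge\sum_j\|z_{j+1}-z_j\|^2\ge n-1.$$
A ball of radius $x$ therefore contains at most $2(4x^2+1)$ points of $\mathcal N$. Summing over shells gives $\sum_{z\in\mathcal N}e^{-\|z-p\|^2/16}\le C$.

Choose $z_0\in\mathcal N$ with $\|z_0-p\|\le2$. Let $z\in\mathcal N$ have $u:=\|z-p\|\ge4$. The event $\hat p(B)=z$ implies
$$2\langle B-p,z-z_0\rangle\ge u^2-4\ge3u^2/4.$$
Since $\|z-z_0\|\le3u/2$, Hoeffding's inequality bounds its probability by $e^{-u^2/8}$. Summing over all $z$ with $u\ge x$ proves the claim for $x\ge4$. Enlarging $C$ covers $x<4$. ∎

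For the next two lemmata, fix a union $\Gamma\subseteq[0,1]^g$ of two nonempty chains and a number $0<\beta\le1/64$. Call $p,p'\in[0,1]^g$ an *admissible pair* if they are ordered coordinatewise, in either direction, and each is within distance one of a point of $\Gamma$. Write $E_{p,p'}$ for expectation when all coordinates of $B$ and $B'$ are independent Bernoulli variables with means $p$ and $p'$. As before, $\delta=p-p'$ and $m=\sum_s\delta_s$.

**Lemma A.3** (adaptive kernel)**.** *There is a function $\kappa(r;B,B')$, depending only on $\Gamma$ and $\beta$, such that $\int\kappa\,dr=1$ and $\int|\kappa|\,dr\le Ce^{2\beta^2g}$. For every admissible pair, with $\sigma:=\beta^{-1}+\sqrt{|m|}$,*
$$\int\big(1+|r-m|/\sigma\big)^4\,\big|E_{p,p'}\kappa(r;B,B')\big|\,dr\le C.\tag{A.1}$$

*Proof.* Let $A$ be a uniformly random subset of the $g$ periods, independent of $(B,B')$. The projection of $\Gamma$ onto the coordinates in $A$ is a union of two chains. Let $\hat p_A$ be its map from Lemma A.2. Put
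$$R:=\|\hat p_A(B_A)-\hat p_A(B'_A)\|,\qquad b:=\min\{\beta,1/(64R)\},$$
with $R=0$ if $A$ is empty and $1/0=\infty$. Define $\kappa$ as the average over $A$ of $k_b(r;2(B-B')_{A^c})$. Its first two properties follow from Lemma A.1.

Condition on $(A,B_A,B_A')$. Then $b$ is fixed, and the remaining coordinates are independent. Since $k_b$ is affine in each of them, its conditional mean is $k_b(r;2\delta_{A^c})$.

Write $\nu:=\|\delta\|^2\le|m|$ and $\tilde m:=2\sum_{s\notin A}\delta_s$. We have
$$1+\frac{|r-m|}\sigma\le Q\,(1+b|r-\tilde m|),\qquad Q:=1+\frac{|\tilde m-m|}\sigma+\frac1{b\sigma}.$$
By Lemma A.1, the left side of (A.1) is at most $C\,E[e^{2b^2\nu}Q^4]$. By the Cauchy–Schwarz inequality, it suffices to bound $EQ^8$ and $Ee^{4b^2\nu}$.

*First bound.* The variable $\tilde m-m$ is a sum of the $\delta_s$ with independent fair signs, so $E|\tilde m-m|^8\le C\nu^4$. Lemma A.2 and the triangle inequality give $ER^8\le C(1+\sqrt\nu)^8$. Since $1/b\le\beta^{-1}+64R$ and $\sigma\ge\beta^{-1}+\sqrt\nu$, we obtain $EQ^8\le C$.

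*Second bound.* We may assume $\nu>0$. The variable $\|\delta_A\|^2$ has mean $\nu/2$, and $\sum_s\delta_s^4\le\nu$. Hoeffding's inequality gives $P(\|\delta_A\|^2<\nu/4)\le e^{-\nu/8}$. If $\|\delta_A\|\ge\sqrt\nu/2$ and both location errors are below $\sqrt\nu/8$, then $R\ge\sqrt\nu/4$. By Lemma A.2,
$$P(R<\sqrt\nu/4)\le Ce^{-\nu/1024}.$$
On this event $e^{4b^2\nu}\le e^{\nu/1024}$, because $b\le1/64$. Off this event $b^2\nu\le1/256$. Hence $Ee^{4b^2\nu}\le C$. ∎

**Lemma A.4** (one-sided statistics)**.** *There is an absolute constant $L_0\ge1$ with the following property. Put $L:=L_0/\beta$ and $\lambda(r):=(1+|r|/L)^{-2}$. There are functions $H^\pm(B,B')$, depending only on $\Gamma$ and $\beta$ and bounded in absolute value by $Ce^{2\beta^2g}$, such that for every admissible pair*
$$\mathbf 1[m\ge0]\le E_{p,p'}H^+\le\mathbf 1[m>0]+3\lambda(m),$$
$$\mathbf 1[m\ge0]-3\lambda(m)\le E_{p,p'}H^-\le\mathbf 1[m>0].$$

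*Proof.* Let $\varphi(r):=1+\lambda(r)$ for $r\ge0$ and $\varphi(r):=2\lambda(r)$ for $r<0$. This function is continuous, takes values in $[0,2]$, and satisfies $|\varphi'(r)|\le4L^2/(L+|r|)^3$ for $r\ne0$. Define
$$H^+(B,B'):=\int\varphi(r)\kappa(r;B,B')\,dr.$$
Lemma A.3 gives the bound on $|H^+|$.

Put $\ell:=L+|m|$, so that $\lambda(m)=L^2/\ell^2$. Using the derivative bound when $|r-m|\le\ell/2$ and the range of $\varphi$ otherwise, we get
$$|\varphi(r)-\varphi(m)|\le32\left[\lambda(m)\frac{|r-m|}\ell+\frac{|r-m|^4}{\ell^4}\right].$$
Since $\kappa$ integrates to one, (A.1) yields
$$|E_{p,p'}H^+-\varphi(m)|\le C\big[\lambda(m)\,\sigma/\ell+(\sigma/\ell)^4\big].$$
Now $\sigma/\ell\le L_0^{-1}+L^{-1/2}\le2L_0^{-1/2}$, and
$$(\sigma/\ell)^4\le8(\beta^{-4}+m^2)/\ell^4\le16\lambda(m)/L_0^2.$$
For large enough $L_0$, it follows that $|E_{p,p'}H^+-\varphi(m)|\le\lambda(m)$. This proves the first display of the lemma. For the second, take $H^-(B,B'):=1-H^+(B',B)$ and note that swapping the pair changes the sign of $m$. ∎

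## Appendix B: Proofs of the Main Results

**Proof of Proposition 1.** (a) The first claim is strict monotonicity of $f$. Conversely, suppose that two outcome vectors have the same rank nodes. Piecewise linear interpolation gives a strictly increasing $\psi$ that maps the first to the second coordinatewise. Take $f(u_1,v)=v$ and $f(u_2,v)=\psi(v)$. A function that does not vary with $U$ must then agree on the two vectors.

(b) Under $R^Y$, the variables $(\mathbf Z,U,G)$ are functions of exogenous variables other than the $U_{Y_s}$. Conditioning on them leaves the $U_{Y_s}$ independent, with their original laws. On $\{G\ge g\}$, every treatment that is an ancestor of $\mathbf Z$ equals zero by $R^Z$. Hence $\mathbf Z(\bar0)=\mathbf Z$, and $V_s(\bar0)=v_s(\mathbf P_s,U_{Y_s})$ with $\mathbf P_s\subseteq\mathbf Z$. This proves the first claim, and the second follows from (a). ∎

**Proof of Proposition 2.** Under $O_M$, (2) gives $\theta(y)=P(m>0)$ and $P(m=0)=0$. Hence
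$$P(S\ge0)-\theta(y)=P(S\ge0,m<0)-P(S<0,m>0).\tag{B.1}$$
Given $(p,p')$, the count $S$ is a sum of $2g$ independent variables with ranges of length one, and its mean is $m$. Each event on the right thus has conditional probability at most $e^{-m^2/g}$. Both terms therefore lie between zero and
$$\frac Mg\int_0^\infty e^{-x^2/g}dx=M\sqrt{\pi/(4g)}.\qquad∎$$

**Proof of Theorem 1(a).** Condition on a value of $\mathbf Z$. By observational equivalence and $R^Z$, the law of $(B,B')$ is the same in both models for almost every value in cohort $g$. Apply Lemma A.4 with $\beta=1/64$ and with $\Gamma$ equal to the union of the two models' chains. The pair $(p,p')$ is admissible in each model. The conditional version of (2) gives
$$\begin{aligned}\tilde\theta(y)&\le E_{\tilde{\mathcal M}}H^+,& E_{\mathcal M}H^+&\le\theta(y)+3E_{\mathcal M}\lambda(m),\\ \tilde\theta(y)&\ge E_{\tilde{\mathcal M}}H^-,& E_{\mathcal M}H^-&\ge\theta(y)-3E_{\mathcal M}\lambda(m).\end{aligned}\tag{B.2}$$
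The means of $H^\pm$ agree across the models, and $\lambda(m)\le L^2(1+|m|)^{-2}$ with $L=64L_0$. Averaging over $\mathbf Z$ proves the first claim. Under $O_M$,
$$E_{\mathcal M}(1+|m|)^{-2}\le\frac Mg\int(1+|x|)^{-2}dx=\frac{2M}g.$$
The claim about the effect follows from (1). ∎

**A response function for the lower bounds.** Let indices lie in $(0,2)$. Given $W\in(0,1)$ and $0<\varepsilon<1/4$, let $f_\varepsilon(W,\cdot)$ map the intervals $(0,W]$, $(W,1]$ and $(1,2)$ increasingly and affinely onto $(0,\varepsilon]$, $(1-2\varepsilon,1-\varepsilon]$ and $(1-\varepsilon,1)$. We use three facts.

1. If the index is uniform on $(0,1)$, the outcome falls into the lowest interval with probability $W$ and is uniform within whichever interval it falls into. Only the indicator $\mathbf 1[Y_s\le1/2]$ carries information about $W$.
2. If the index is uniform on $(1,2)$, the outcome is independent of $W$.
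3. If $V_t\in(0,1)$, then $Y_t(\bar0)$ is within $2\varepsilon$ of $\mathbf 1[V_t>W]$.

Set all treated outcomes to zero. By the third fact, if $\varepsilon=h/16$ and two such models differ in $\theta(1/2)$ by at least $h/2$, then their effects differ by at least $h/4$.

**Proof of Theorem 1(b).** We give a construction that also serves for Theorem 2. Take $1\le n\le g$ and an even $k$ with $2\le k\le n+2$. Put
$$h:=(4enk)^{-1/2},\qquad w_j:=\tfrac12+h(j-k/2),\quad j=0,\dots,k.$$
All $w_j$ lie in $(0,1)$, because $hk\le\sqrt{3/(4e)}<1$. Let $U=J\in\{0,\dots,k\}$ and $W=w_J$, and use the response $f_{h/16}$.

Let $n$ of the pre-treatment indices be uniform on $(0,1)$. Let all other indices except $V_t$ be uniform on $(1,2)$. Let $V_t$ have density $2$ on $(w_j,w_{j+1})$ for even $j$, density $0$ on these intervals for odd $j$, and density $1$ on the rest of $(0,1)$. Then $O_{2g/n}$ holds, and
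$$P(V_t\le w_j)=w_j+h\,\mathbf 1[j\text{ odd}].$$

Half of the units are never treated, and among them $J$ is Binomial$(k,1/2)$. Write $E_0$ for expectation under this law. The other half form cohort $g$. In model $\mathcal M_\pm$, their law of $J$ has density $1\pm(-1)^J/2$ with respect to the binomial law. Thus $P(G=g\mid U)\in\{1/3,3/5\}$.

A $k$-th finite difference annihilates polynomials of degree below $k$, so $E_0[(-1)^Jq(J)]=0$ for every such polynomial $q$. The two values of $\theta(1/2)$ therefore differ by
$$\big|E_0\big[(-1)^J(w_J+h\mathbf 1[J\text{ odd}])\big]\big|=h/2,$$
and the effects differ by at least $h/4$.

Comparison units have the same law in both models. For treated units only the $n$ informative indicators matter. Code them as $\omega\in\{-1,1\}^n$ and put $\xi:=2W-1=h(2J-k)$. Relative to the uniform law on $\{-1,1\}^n$, the two densities differ by $E_0[(-1)^J\prod_s(1+\xi\omega_s)]$. The products of distinct $\omega_s$ are orthonormal, so the squared $L^2$ norm of this difference is
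$$\sum_{j=k}^n\binom nj\big(E_0[(-1)^J\xi^j]\big)^2\le\sum_{j\ge k}\Big(\frac{en}j\Big)^j(h^2kj)^j=\frac43\,4^{-k}.$$
The inequality is Khintchine's. Hence the total variation distance for one treated unit satisfies
$$TV\le2^{-k},\qquad TV=0\ \text{ if }k>n.\tag{B.3}$$

Now choose $n=\lceil2g/M\rceil$ and the even $k\in\{n+1,n+2\}$. The models are observationally equivalent and satisfy $O_M$, and $h\ge c\min\{1,M/g\}$. The comparison group's pre-treatment law is the average of the two treated laws, so it equals both. ∎

**Proof of Proposition 3.** (a) The index $V_t$ is independent of $(U,V_0,\dots,V_{g-1},\mathbf 1[G=g],\mathbf 1[G>t])$. Hence $\theta(y)=P(m>0)$, the density bound for $m$, and (B.1) remain valid.

Let $P_*$ be the law obtained by drawing both units from the whole population and using their untreated outcomes. Our sampling law conditions $P_*$ on an event of probability $\rho$, so $P\le P_*/\rho$. Under $P_*$, the Hoeffding bound from Proposition 2 applies. Split each term of (B.1) at $|m|=x_0:=\sqrt{g\log(1/\rho)}$. Each term is then at most
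$$\frac{Mx_0}g+\frac M{\rho g}\int_{x_0}^\infty e^{-x^2/g}dx\le\frac M{\sqrt g}\Big(\sqrt{\log(1/\rho)}+\frac{\sqrt\pi}2\Big).$$
Both terms are nonnegative and $\sqrt\pi/2<1$, which proves the claim.

(b) Put $h:=1/(8\sqrt g)$ and use the response $f_{h/16}$. Let $U$ consist of $W=1/2\pm h$, with equal probabilities, and an independent fair coin. Let $V_0,\dots,V_{g-1},V_t$ be uniform on $(0,1)$, and let all other indices be uniform on $(1,2)$.

Units whose coin shows heads are never treated. The others are first treated in period $g$ or $g+1$. In the first model, they have $G=g$ exactly when $W=1/2+h$. In the second, they have $G=g$ with probability $\eta:=P(W=1/2+h\mid B)$, where $B$ is their pattern at $y=1/2$.

The joint law of $G$ and $Y_0,\dots,Y_{g-1}$ is the same in both models. The period-$g$ outcome of cohort $g+1$ is independent noise, and never-treated units have the same law in both models. So the models are observationally equivalent, with $M=1$ and $\rho=1/8$.

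Here $\theta(1/2)=E[W\mid G=g]$. It equals $1/2+h$ in the first model and $1/2+hE(2\eta-1)^2$ in the second. The quantity $E|2\eta-1|$ is the total variation distance between the two laws of $B$ given $W$. The Kullback–Leibler divergence per coordinate is at most $4h^2/(1/4-h^2)\le18h^2$. Pinsker's inequality therefore gives
$$E(2\eta-1)^2\le E|2\eta-1|\le3h\sqrt g=3/8.$$
The values of $\theta(1/2)$ differ by more than $h/2$, so the effects differ by at least $h/4=1/(32\sqrt g)$. ∎

**Proof of Theorem 2.** *Lower bound.* If two models have effects $\Delta$ apart and sample laws within total variation distance $1/2$, every estimator has expected absolute error at least $\Delta/4$ in one of them.

Use the models $\mathcal M_\pm$ above with $n=g$, and let $k$ be the smallest even integer exceeding $\min\{g,\log_2(2N)\}$. By (B.3), their sample laws are within distance $1/2$. Their effects differ by at least
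$$h/4\ge c\big(g\min\{g,\log N\}\big)^{-1/2}.$$
This gives the last two terms of the rate. For the first term, fix the untreated model and let the treated outcome in period $t$ be an independent Bernoulli variable with mean $1/2\pm c/\sqrt N$.

*Upper bound for (4).* The treated sample mean has expected error at most $N^{-1/2}$. By (1), it suffices to bound $E|\hat\theta(y)-\theta(y)|$ uniformly in $y$. Integrating the bound of Lemma A.1 gives
$$\big|H_b(a)-\mathbf 1[\Sigma>0]\big|\le Ce^{b^2\|a\|^2/2}(1+b|\Sigma|)^{-5}.\tag{B.4}$$

The conditional mean of $H_b(B-B')$ is $H_b(\delta)$. For $0\le x\le g$ we have $e^{b^2x/2}\le1+bx$. Indeed, the left side is convex, and the inequality holds at $x=0$ and at $x=g$, where it reads $g^{1/4}\le1+\sqrt{(g\log g)/2}$. Since $\|\delta\|^2\le|m|\le g$, the absolute bias is at most
$$CE(1+b|m|)^{-4}\le\frac{CM}{bg}\le\frac{CM}{\sqrt{g\log g}}.$$

For the variance, (B.4), $\|B-B'\|^2\le g$ and $b\ge c/\sqrt g$ give
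$$H_b(B-B')^2\le2+C\sqrt g\,(1+|S|/\sqrt g)^{-2}.$$
Also,
$$(1+|S|/\sqrt g)^{-2}\le(1+|m|/\sqrt g)^{-2}(1+|S-m|/\sqrt g)^2,$$
and $S$ has conditional variance at most $g/2$. Hence
$$EH_b(B-B')^2\le2+C\sqrt g\,E(1+|m|/\sqrt g)^{-2}\le CM.$$
This proves the stated bound for (4), and the minimax upper bound when $N\le g^7$.

*Upper bound for $N>g^7$.* Round the points of a chain down to the grid $\{0,1/g,\dots,1\}^g$. This moves each point by at most one. The rounded points lie on a monotone lattice path with $g^2$ steps, and there are at most $g^{g^2}$ such paths.

Put $\beta:=\min\{1/64,\sqrt{\log N/(16g)}\}$. Let $\mathcal H$ contain the functions $H^\pm$ of Lemma A.4 for every pair of lattice paths. Then $\log|\mathcal H|\le Cg^3$, and each function is bounded by $CN^{1/8}$. Let $\Xi$ be the largest absolute difference, over $\mathcal H$, between the average over the $N$ pairs and the true mean. Hoeffding's inequality and a union bound give
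$$E\,\Xi\le CN^{1/8}\sqrt{g^3/N}\le C/g.$$

Among all models in $\mathfrak M_{g,M}$ and all thresholds, choose one combination whose means of the functions in $\mathcal H$ minimize the largest distance to the sample averages, up to $1/g$. Report its value of $\theta$ as $\hat\theta(y)$. The choice can be made a fixed function of the finitely many possible patterns, so $\hat\theta$ is jointly measurable in $y$ and the data.

On $\mathcal H$, the fitted and true means differ by at most $2\Xi+1/g$. Some pair of lattice paths approximates the fitted chain and the true chain, and (B.2) holds for the corresponding $H^\pm$. Therefore
$$|\hat\theta(y)-\theta(y)|\le3E\lambda(m)+2\Xi+1/g.$$
Finally,
$$E\lambda(m)\le\frac{2LM}g=\frac{2L_0M}{\beta g}\le CM\Big(\frac1g+\frac1{\sqrt{g\log N}}\Big).$$
Taking expectations and using (1) completes the proof. ∎
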